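\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumptions*}{Assumptions}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\scv}{SCV}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF STRONG CONSISTENCY FOR\\[2pt]
STABILIZED CROSS-VALIDATION IN DENSITY DECONVOLUTION}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\it Abstract:}
Stabilized cross-validation (SCV) selects the penalty parameter of the
Smoothness-Penalized Deconvolution estimator by using $n$ observations to
estimate the risk at a smaller sample size $m$. \citet{kent} proved that the SCV
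criterion is strongly consistent for this risk, uniformly over an interval of
penalties. We give a short, self-contained proof. In the Fourier domain, the
error of the criterion at every penalty in the interval is bounded by one
integral, and an elementary moment bound shows that this integral is small. No
grid of penalties, derivative estimate or concentration inequality is needed.
With a few more lines, the argument extends the admissible range of $m$ for
normal and Cauchy errors from $n^{1/2-\varepsilon}$ to $n^{1-\varepsilon}$.

\vspace{9pt}
\noindent{\it Key words and phrases:}
Cross-validation, deconvolution, empirical characteristic function, penalty
parameter, strong uniform consistency
\end{quotation}

\tableofcontents

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+E$, where the measurement
error $E$ is independent of $X$ and has a known density $g$. The data then have
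density $h=g*f$, and the task in deconvolution is to recover the density $f$ of
$X$. The Smoothness-Penalized Deconvolution (SPeD) estimator
\citep{yang,kentruppert} does so by penalized least squares, with a parameter
$\alpha$ weighting the penalty. To select $\alpha$, \citet{kent} introduced the
stabilized cross-validation criterion $\scv_n(\alpha,m)$, which estimates a shift
$R(\alpha,m)$ of the mean integrated squared error (MISE) at sample size $m$.
The main theorem of that paper says that the criterion is strongly consistent,
uniformly in $\alpha$, with an error of smaller order than the optimal risk.

The only earlier proof we know of is the original one. It writes the criterion
as a U-statistic, bounds the kernel, and applies McDiarmid's inequality and a
union bound on a fine grid of penalties. It then fills the gaps in the grid by
estimating the $\alpha$-derivatives of both the criterion and its mean. Most of
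that work serves to make the result uniform in $\alpha$.

Here the uniformity comes from monotonicity. The difference $\scv_n-R$ is the
integral over frequencies of a product of two factors. One is random but does
not involve $\alpha$. The other is non-random and is bounded by a function that
decreases in $\alpha$. After taking absolute values inside the integral, we
therefore need only look at the smallest penalty, and there is one random
variable to control for each $n$.

The ingredients are classical. \citet{parzen} bounded the supremum over $x$ of
the random error of a kernel density estimate by a weighted integral of the
error in the empirical characteristic function; we use his device with the
penalty in place of $x$. Fourier expressions for cross-validation criteria
appear in \citet{chiu} for error-free data, and in \citet{stefanski},
\citet{hallmeister} and \citet{youndje} for deconvolution. \citet{kent} also
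works with Fourier transforms, and our bound on the non-random factor is the one
used there to bound the kernel of the U-statistic. What we change is to apply
that bound directly to the centered criterion. Our last step, summing a high
moment over $n$, is that of Cantelli's proof of the strong law of large numbers.

Sections~\ref{sec:estimator} and~\ref{sec:cv} give the definitions, and
Section~\ref{sec:theory} states the results. The proofs are in
Section~\ref{sec:appendix}. They use no result from the papers above.

\subsection{The Estimator}\label{sec:estimator}

Write $\tilde u(t)=\int e^{-itx}u(x)\,dx$, so that $\tilde h=\tilde g\tilde f$,
and let $\tilde P_n(t)=\frac1n\sum_{j=1}^n e^{-itY_j}$. The norm of
$L_2(\mathbb R)$ is $\|\cdot\|$, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random
variable $\xi$. As in \citet{kent}, $\|f\|<\infty$, $\tilde g\ne0$ almost
everywhere, and $\nu\ge1$ is the order of the penalized derivative. For
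$\alpha>0$ put
\[
  w_\alpha(t)=\frac1{|\tilde g(t)|^2+\alpha|t|^{2\nu}},
  \qquad
  W(\alpha)=\frac1{2\pi}\int w_\alpha(t)\,dt .
\]
Because $\tilde g(0)=1$, the denominator never vanishes. Thus $w_\alpha$ is
continuous and at most $\alpha^{-1}|t|^{-2\nu}$, and $W(\alpha)$ is finite.

\begin{definition}
The \emph{SPeD estimator} is the function $f_n^\alpha$ with Fourier transform
$\tilde f_n^\alpha=\tilde\varphi_\alpha\tilde P_n$, where
$\tilde\varphi_\alpha=\overline{\tilde g}\,w_\alpha$.
\end{definition}

Three facts can be read off from the formula for $w_\alpha$. At each $t$,
\begin{equation}\label{eq:facts}
  |\tilde\varphi_\alpha|^2\le w_\alpha,\qquad
  w_\alpha\text{ is nonincreasing in }\alpha,\qquad
  \alpha w_\alpha\text{ is nondecreasing in }\alpha .
\end{equation}

\section{Cross-Validation of the Error}\label{sec:cv}

Let $f_{n,-j}^\alpha$ be the estimator computed without $Y_j$, and let
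$\mathcal D^{-1}u(x)=\frac1{2\pi}\int e^{itx}\,\tilde u(t)/\overline{\tilde g(t)}\,dt$.

\begin{definition}[\citealp{kent}]
For $n\ge2$ and $m\ge1$, the \emph{shifted risk} and the \emph{stabilized
cross-validation criterion} are
\begin{align*}
  R(\alpha,m)&=\E\|f_m^\alpha-f\|^2-\|f\|^2
             =\E\|f_m^\alpha\|^2-2\,\E\int f_m^\alpha f,\\
  \scv_n(\alpha,m)&=\frac{(m-1)n}{m(n-1)}\|f_n^\alpha\|^2
     +\frac{n-m}{m(n-1)}\|\varphi_\alpha\|^2
     -\frac2n\sum_{j=1}^n\mathcal D^{-1}f_{n,-j}^\alpha(Y_j).
\end{align*}
\end{definition}

The criterion depends on the data through
\[
  \tilde Q_n(t)=\frac1{n(n-1)}\sum_{j\ne k}e^{it(Y_j-Y_k)} .
\]
Independence gives $\E\tilde Q_n=|\tilde h|^2$, and separating the diagonal terms
in $|\tilde P_n|^2$ gives
\begin{equation}\label{eq:PQ}
  |\tilde P_n|^2=\frac1n+\frac{n-1}{n}\,\tilde Q_n .
\end{equation}

\section{Theory for \texorpdfstring{$\scv_n(\alpha,m)$}{SCV}}\label{sec:theory}

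The first result holds for every realization of the data. It takes care of the
supremum over penalties.

\begin{proposition}\label{prop:envelope}
For all $n\ge2$, $m\ge1$ and $a>0$,
\[
  \sup_{\alpha\ge a}|\scv_n(\alpha,m)-R(\alpha,m)|
  \;\le\; Z_n(a):=\frac1\pi\int w_a(t)\,\bigl|\tilde Q_n(t)-|\tilde h(t)|^2\bigr|\,dt .
\]
\end{proposition}

\begin{assumptions*}
Let $0<\lambda<\mu$, let $b_n>0$, and write $m=m_n$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $r_n=\inf_{\lambda b_n\le\alpha\le\mu b_n}R(\alpha,n)$.
\item\label{A2} For some $\delta>0$ and all large $n$, $\;n(r_mb_m)^2\ge n^\delta$.
\end{enumerate}
\end{assumptions*}

These are the assumptions of \citet{kent}, except that \ref{A2} is an equality
there. The examples in that paper take $r_n$ to be the rate of the MISE, which
amounts to reading \ref{A1} with $R+\|f\|^2$ in place of $R$. We cover both
readings, and $o(r_m)$ means $o(|r_m|)$.

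\begin{theorem}\label{thm:main}
Under \ref{A1} and \ref{A2}, almost surely as $n\to\infty$,
\begin{equation}\label{eq:main}
  \sup_{\alpha\ge\lambda b_m}|\scv_n(\alpha,m)-R(\alpha,m)|=o(r_m).
\end{equation}
If the sequence $b_m$ is bounded, \ref{A1} is not needed.
\end{theorem}

Restricting the supremum to $\lambda b_m\le\alpha\le\mu b_m$ gives Theorem~1 of
\citet{kent}. The original proof tacitly takes $b_m$ to be bounded, since its
estimates are for $\alpha$ below a fixed constant, and in applications
$b_m\to0$. We treat unbounded sequences as well, so that no hypothesis is added
to the statement; this is the only purpose of Lemma~\ref{lem:large}.

The same proposition yields more. When $r_m$ and $b_m$ are bounded, one factor of
$b_m$ can be removed from \ref{A2}.

\begin{theorem}\label{thm:larger}
Let $b_m>0$ and $r_m$ be any bounded sequences such that $nr_m^2b_m\ge n^\delta$
for some $\delta>0$ and all large $n$. Then \eqref{eq:main} holds almost surely.
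\end{theorem}

\begin{example}[Normal errors]
Here \citet{kent} takes $b_n=n^{-1}\log n$ and $r_n=(\log n)^{-1}$, so \ref{A2}
requires $m\le n^{(1-\delta)/2}$. Theorem~\ref{thm:larger} requires only
$m\log m\le n^{1-\delta}$, and so allows $m=\lfloor n^{1-\varepsilon}\rfloor$
for every $0<\varepsilon<1$. This is an asymptotic statement; it does not say
that a larger $m$ is preferable at moderate sample sizes.
\end{example}

\begin{example}[Cauchy errors]
With $b_n=n^{-1}(\log n)^2$ and $r_n=(\log n)^{-2}$, \ref{A2} again requires
$m\le n^{(1-\delta)/2}$. Theorem~\ref{thm:larger} requires
$m(\log m)^2\le n^{1-\delta}$, and again allows
$m=\lfloor n^{1-\varepsilon}\rfloor$.
\end{example}

\section{Appendix}\label{sec:appendix}

\subsection{Proofs of Results}

Constants denoted by $C$ do not depend on $n$.

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Since $\tilde\varphi_\alpha/\overline{\tilde g}=w_\alpha$, the definition of
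$\mathcal D^{-1}$ gives
$\frac1n\sum_j\mathcal D^{-1}f_{n,-j}^\alpha(Y_j)=\frac1{2\pi}\int w_\alpha\tilde Q_n$.
Apply Plancherel's identity to the other two terms of the criterion and
substitute \eqref{eq:PQ}. The result is
\begin{equation}\label{eq:scvF}
  \scv_n(\alpha,m)=\frac1{2\pi}\int
  \Bigl\{|\tilde\varphi_\alpha|^2\Bigl(\frac1m+\frac{m-1}m\,\tilde Q_n\Bigr)
  -2w_\alpha\tilde Q_n\Bigr\}\,dt .
\end{equation}
For the risk, note that $\E|\tilde P_m|^2=\frac1m+\frac{m-1}m|\tilde h|^2$ and
$\E\tilde f_m^\alpha\,\overline{\tilde f}
=\tilde\varphi_\alpha\tilde h\,\overline{\tilde f}=w_\alpha|\tilde h|^2$.
Plancherel's identity and Fubini's theorem give
\begin{equation}\label{eq:RF}
  R(\alpha,m)=\frac1{2\pi}\int
  \Bigl\{|\tilde\varphi_\alpha|^2\Bigl(\frac1m+\frac{m-1}m\,|\tilde h|^2\Bigr)
  -2w_\alpha|\tilde h|^2\Bigr\}\,dt .
\end{equation}
All these integrands are bounded by multiples of $w_\alpha$, so the integrals
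converge absolutely. Subtracting \eqref{eq:RF} from \eqref{eq:scvF},
\[
  \scv_n(\alpha,m)-R(\alpha,m)=\frac1{2\pi}\int
  \Bigl(\frac{m-1}m|\tilde\varphi_\alpha|^2-2w_\alpha\Bigr)
  \bigl(\tilde Q_n-|\tilde h|^2\bigr)\,dt .
\]
By \eqref{eq:facts}, the first factor has absolute value at most
$2w_\alpha\le2w_a$ when $\alpha\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=\lambda b_m$ and fix an integer $p>\max(1,1/\delta)$. By
Proposition~\ref{prop:envelope}, it is enough to show that $Z_n(a)/r_m\to0$
almost surely.

Both $|\tilde P_n|$ and $|\tilde h|$ are at most $1$, and \eqref{eq:PQ} shows
that $\tilde Q_n$ is within $1/(n-1)\le2/n$ of $|\tilde P_n|^2$. Hence
\[
  \bigl|\tilde Q_n-|\tilde h|^2\bigr|\le2|\tilde P_n-\tilde h|+2/n .
\]
By Lemma~\ref{lem:moment}, the right side has $\|\cdot\|_{2p}$-norm at most
$6p/\sqrt n$ at every $t$. Minkowski's integral inequality now gives
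\begin{equation}\label{eq:Z}
  \|Z_n(a)\|_{2p}\le\frac{12p\,W(a)}{\sqrt n}.
\end{equation}
If $a\le M$ for a fixed $M$, then $W(a)\le MW(M)/a$ by \eqref{eq:facts}, and
\ref{A2} gives
\[
  \|Z_n(a)/r_m\|_{2p}\le\frac{C}{\sqrt n\,|r_m|\,b_m}\le Cn^{-\delta/2}
\]
for large $n$. As $p\delta>1$, the moments $\E(Z_n(a)/r_m)^{2p}$ are summable.
The series with terms $(Z_n(a)/r_m)^{2p}$ therefore converges almost surely, and
its terms tend to zero. This proves the theorem for bounded $b_m$.

If $b_m$ is unbounded, take $M$ from Lemma~\ref{lem:large}. For those $n$ with
$a>M$, \eqref{eq:Z} gives $\|Z_n(a)/r_m\|_{2p}\le24p/\sqrt n$, so the moments
are still summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:larger}]
Keep $a$ and $p$ as above, but use the sharper bound
\[
  \bigl|\tilde Q_n-|\tilde h|^2\bigr|
  \le2|\tilde h|\,|\tilde P_n-\tilde h|+|\tilde P_n-\tilde h|^2+2/n .
\]
By Lemma~\ref{lem:moment}, applied with $p$ and with $2p$, the right side has
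$\|\cdot\|_{2p}$-norm at most $4p|\tilde h|/\sqrt n+18p^2/n$. Since
$w_a|\tilde h|=|\tilde\varphi_a||\tilde f|$, the Cauchy--Schwarz inequality and
\eqref{eq:facts} give $\frac1{2\pi}\int w_a|\tilde h|\le\|f\|\,W(a)^{1/2}$. So
\eqref{eq:Z} can be replaced by
\[
  \|Z_n(a)\|_{2p}\le8p\|f\|\Bigl(\frac{W(a)}n\Bigr)^{1/2}+36p^2\,\frac{W(a)}n .
\]
As $b_m$ is bounded, $W(a)/n\le C/(nb_m)\le Cr_m^2n^{-\delta}$. As $r_m$ is
bounded, it follows that $\|Z_n(a)/r_m\|_{2p}\le Cn^{-\delta/2}$, and we
conclude as before.
\end{proof}

\subsection{Lemmas}

The first lemma is the standard bound on even moments of an average of bounded
independent variables.

\begin{lemma}\label{lem:moment}
For every integer $p\ge1$ and every $t$,
$\;\|\tilde P_n(t)-\tilde h(t)\|_{2p}\le2p/\sqrt n$.
\end{lemma}

\begin{proof}
The variables $\xi_j=e^{-itY_j}-\tilde h(t)$ are independent and centered, with
$|\xi_j|\le2$. Expand
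\[
  \E\Bigl|\sum_{j=1}^n\xi_j\Bigr|^{2p}
  =\sum_{j_1,\dots,j_{2p}}
  \E\bigl[\xi_{j_1}\cdots\xi_{j_p}\,\bar\xi_{j_{p+1}}\cdots\bar\xi_{j_{2p}}\bigr].
\]
A term vanishes if some index occurs in it exactly once. Each remaining term has
at most $p$ distinct indices, so it can be specified by listing $p$ indices
(repeats allowed) and assigning an entry of the list to each of the $2p$
positions. There are thus at most $n^pp^{2p}$ such terms, each of modulus at most
$2^{2p}$. Divide by $n^{2p}$ and take the $2p$-th root.
\end{proof}

The second lemma is needed only when $b_m$ is unbounded.

\begin{lemma}\label{lem:large}
Under either reading of \ref{A1}, there is an $M$ such that
$W(\lambda b_m)\le2|r_m|$ whenever $\lambda b_m>M$.
\end{lemma}

\begin{proof}
By \eqref{eq:RF} and \eqref{eq:facts}, for every $m$,
\[
  -2W(\alpha)\le R(\alpha,m)\le\frac1{2\pi}\int w_\alpha\bigl(1-2|\tilde h|^2\bigr)\,dt .
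\]
Let $\alpha\to\infty$. Then $W(\alpha)\to0$ by dominated convergence. Also
$\alpha w_\alpha$ increases to $|t|^{-2\nu}$, which is integrable away from the
origin but not near it. The probability density $w_\alpha/(2\pi W(\alpha))$
therefore concentrates at the origin, where $\tilde h=1$, and the upper bound
above is $(-1+o(1))W(\alpha)$. Choose $M$ so that for all $\alpha>M$ this upper
bound is at most $-W(\alpha)/2$, and $3W(\alpha)\le\|f\|^2$.

Now let $a=\lambda b_m>M$. If $r_m$ is the infimum of $R$, then
$r_m\le R(a,m)\le-W(a)/2$. If it is the infimum of $R+\|f\|^2$, then
$r_m\ge\|f\|^2-2W(a)\ge W(a)$, because $W$ is nonincreasing.
\end{proof}

\end{document}
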